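# Policy Iteration Can Fail from Proper Policies in Partially Observed Stochastic Shortest Path Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study policy iteration for stochastic shortest path problems with finitely many hidden states and imperfect observations. Patek [12] asserts that, under the usual shortest path assumptions, the algorithm converges pointwise to the optimal cost from every proper policy. We show that this is false. Our counterexample has three states, two controls and unit costs. The initial policy is defined by two linear inequalities and has finite cost from every prior. That cost solves Bellman's equation, is unchanged by every improvement step, and exceeds the optimal cost by an unbounded factor. We then determine how much of the assertion survives when stage costs are positive and the initial policy has finite cost. With two states it holds for all policies with finitely many thresholds, whereas with infinitely many thresholds any nonincreasing error sequence can occur. We also find exactly which bounds on the growth of the initial cost, in terms of the smallest positive prior probability, guarantee convergence. Finally, we show that convergence from a given policy is undecidable with six states.

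## 1 Introduction

This paper concerns the *partially observed stochastic shortest path problems* of Patek [11, 12]. A controller steers a hidden finite Markov chain toward a terminal state, which it recognizes on arrival. Its decisions are based on the posterior distribution of the state, called the information state. A stationary policy is *proper* if it terminates with probability one from every prior. It is assumed that a proper policy exists and that any policy which may fail to terminate has infinite cost from some prior. The main result of [12], its Proposition 2, has three parts: Bellman's equation has a unique bounded solution, value iteration converges from every bounded function, and policy iteration converges from every proper policy.

We show that the third part is false. Its proof uses the claim that a proper policy has a bounded cost function. However, a policy can terminate in finite expected time from every information state without doing so uniformly. Such a policy can also resist improvement, because every deviation from it leads to an information state where it wastes even more time.

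Our results locate the boundary between convergence and failure. All of them concern problems with positive stage costs, and initial policies whose cost is finite from every prior.

1. **Three states suffice for failure.** Policy iteration can remain forever at the cost of a suboptimal polyhedral policy, however ties are broken (Proposition 3). It can also fail when started from the standard most-likely-state heuristic (Proposition 5).
2. **Two states do not suffice for polyhedral policies.** With two states, such a policy has bounded cost, and policy iteration converges uniformly. This holds for any finite sets of controls and observations (Proposition 1). Without the polyhedral restriction, a single two-state problem produces every nonincreasing error sequence (Proposition 7).
3. **There is a sharp growth condition.** Let $\kappa(x)$ be the reciprocal of the smallest positive entry of the information state $x$, and let $\varphi\ge1$ be nondecreasing. An initial cost of order $\varphi(\kappa(x))$ guarantees pointwise convergence in all problems if and only if $\liminf_{s\to\infty}\log\varphi(s)/\log s=0$ (Propositions 2 and 4).
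4. **There is no algorithmic test.** With six states and rational data, it is undecidable whether policy iteration converges from a given polyhedral policy (Proposition 6).

### 1.1 Related Literature

With perfect information and finitely many states, proper policies have bounded cost, and policy iteration was analyzed by Bertsekas and Tsitsiklis [3]. Boundedness is also automatic in the discounted partially observed problems of Sondik [15]. For general state spaces, James and Collins [8] build a uniform bound on the expected termination time into their definitions.

The closest work is that of Bertsekas [2], who distinguishes proper from uniformly proper policies on infinite state spaces and separates the two with a countable chain. His Example 1 has unbounded solutions of Bellman's equation, but it has only one policy, and those solutions are not costs of policies. Our Lemma 1 is a standard result of the kind proved in [2], and we claim no novelty for it.

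Policy iteration is known to stall in the presence of zero-cost cycles [1], which our assumptions exclude. The mechanism behind our examples is instead the one that invalidates the one-shot deviation principle in games that are not continuous at infinity [6]. The question here is whether this mechanism can arise from Bayes' rule for a finite chain under a finitely described policy, and how many states it needs. To our knowledge, this has not been determined before.

Undecidability results for partially observed problems usually concern the optimal cost; see Madani, Hanks and Condon [9] and Chatterjee et al. [5]. For positive costs the optimal cost can be approximated [5]. In our reduction it is a known constant, and only the behavior of the algorithm is in question.

We borrow several tools. The embedding of linear maps in stochastic matrices goes back to Turakainen [16], and our reduction starts from a theorem of Paterson [14]. One-sided points are a standard device for interval maps [10]. The form of Proposition 7 was suggested by the theorem of Greenbaum, Pták and Strakoš on GMRES [7]. Statement numbers refer to the report [12]; we have not checked the wording of its journal version [13].

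### 1.2 Outline

Section 2 defines the model and treats the easy case, in which the initial policy has bounded cost. Section 3 proves the two convergence results that do not assume boundedness. Section 4 gives the examples and shows that those results are sharp. Section 5 summarizes our findings.

## 2 Formulation

We use the model of [12]. Under control $u\in U$, the chain moves from $i$ to $j$ with probability $p_{ij}(u)$ at cost $g(i,u)$. It then emits the symbol $z$ with probability $p_z(j,u)$.

**Assumption A** *The sets $S=\{1,\dots,n\}$, $U$ and $Z$ of states, controls and observations are finite. An additional state $\Omega$ is absorbing and cost-free, and transitions to it are announced by a symbol outside $Z$.*

Information states are row vectors in the probability simplex $X$ on $S$. Let $M_{u,z}$ be the $n\times n$ matrix with entries $p_{ij}(u)p_z(j,u)$, and let $e$ be the column vector of ones. From $x\in X$ under $u$, the probability of observing $z\in Z$ and the resulting information state are

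$$\bar p_z(x,u)=xM_{u,z}e,\qquad f(x,u,z)=\frac{xM_{u,z}}{\bar p_z(x,u)}.$$

Observations of probability zero are ignored. We call the problem *blind* if $Z$ has one element.

A stationary policy is a map $\mu:X\to U$. It is *polyhedral* if each set $\mu^{-1}(u)$ is a finite union of sets defined by finitely many linear inequalities, strict or not. We write $\tau$ for the termination time, so $\mu$ is proper if $\tau<\infty$ almost surely from every $x\in X$. Besides Assumption A, we impose the following throughout.

**Assumption P** *A proper policy exists, and $c=\min_{i\in S,\,u\in U}g(i,u)$ is positive.*

Under Assumption P, a policy that fails to terminate with positive probability has infinite cost. Hence Assumption C of [12] holds, and every problem considered here satisfies the hypotheses of [12, Proposition 2].

### 2.1 Dynamic Programming Formulation

For $J:X\to\mathbb R$, define

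$$[P_\mu J](x)=\sum_{z\in Z}\bar p_z(x,\mu(x))\,J(f(x,\mu(x),z)),$$

$$[T_\mu J](x)=\sum_{i\in S}x_i\,g(i,\mu(x))+[P_\mu J](x),\qquad TJ=\min_\mu T_\mu J.$$

These operators are monotone. They commute with pointwise limits, since they involve only finite sums and minima. The cost of $\mu$ is $J_\mu=\lim_kT_\mu^k\mathbf 0$. The optimal cost $J^*$ is the infimum of the cost over all Markov policies, stationary or not.

We say that $\mu$ has *finite cost* if $J_\mu(x)<\infty$ for all $x$. This is equivalent to $E_x\tau<\infty$ for all $x$. It implies that $\mu$ is proper and that $J_\mu=T_\mu J_\mu$. A *policy iteration sequence* is any sequence $\mu_0,\mu_1,\dots$ in which $\mu_0$ has finite cost and

$$T_{\mu_{k+1}}J_{\mu_k}=TJ_{\mu_k},\qquad k\ge0.$$

### 2.2 Initial Policies with Bounded Cost

Since the argument of [12] uses the boundedness claim that we refute, we prove the basic facts directly.

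**Lemma 1** *The function $J^*$ is bounded and is the cost of a stationary policy $\mu^*$. With $H=\|J^*\|_\infty/c$ and $\lambda=1-1/H$, we have $P_{\mu^*}^k\mathbf 1\le H\lambda^k$. Every policy iteration sequence satisfies $J_{\mu_{k+1}}\le J_{\mu_k}$ and*

$$J^*\le J_{\mu_k}\le T^kJ_{\mu_0}\le J^*+P_{\mu^*}^kJ_{\mu_0}.\tag{1}$$

*In particular, if $J_{\mu_0}$ is bounded, then $J_{\mu_k}\to J^*$ uniformly at a geometric rate.*

**Proof.** Run a proper policy from the uniform prior, and choose $m$ with $P(\tau>m)\le1/(2n)$. The resulting map from observation histories to controls terminates within $m$ stages with probability at least $1/2$ from each state. Repeating it costs at most $2m\max g$ from any prior. Since $T^k\mathbf 0$ is the optimal $k$-stage cost over all such maps, it increases to a bounded fixed point $J^\infty\le J^*$ of $T$.

Choose $\mu^*$ with $T_{\mu^*}J^\infty=J^\infty$. Monotonicity gives $J_{\mu^*}\le J^\infty$, so $J_{\mu^*}=J^\infty=J^*$. Moreover, $P_{\mu^*}J^*\le J^*-c\le\lambda J^*$ and $\mathbf 1\le J^*/c$. This gives the bound on $P_{\mu^*}^k\mathbf 1$.

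If $\mu_k$ has finite cost, then $T_{\mu_{k+1}}J_{\mu_k}=TJ_{\mu_k}\le J_{\mu_k}$. Therefore, for $j\ge1$,

$$T_{\mu_{k+1}}^j\mathbf 0\le T_{\mu_{k+1}}^jJ_{\mu_k}\le TJ_{\mu_k}.$$

Thus $J_{\mu_{k+1}}\le TJ_{\mu_k}\le J_{\mu_k}$. Equation (1) follows by induction, together with $T^kJ_{\mu_0}\le T_{\mu^*}^k\mathbf 0+P_{\mu^*}^kJ_{\mu_0}$. **Q.E.D.**

The next lemma will be used to evaluate policies.

**Lemma 2** *Fix a policy $\nu$ and $x\in X$. Suppose that, on the set of information states reachable from $x$ under $\nu$ (including $x$), the function $J$ is nonnegative, is bounded, and satisfies $T_\nu J=J$. Then $J_\nu(x)=J(x)$.*

**Proof.** We have $J(x)=[T_\nu^k\mathbf 0](x)+[P_\nu^kJ](x)$ for all $k$. Hence $J_\nu(x)$ is finite and $P_x(\tau>k)\to0$. Boundedness then gives $[P_\nu^kJ](x)\to0$. **Q.E.D.**

## 3 Analysis of the Case where the Initial Cost is not Assumed Bounded

### 3.1 Two States

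In this subsection $n=2$, and we identify $x$ with $x_2\in[0,1]$. Let $\mu$ be a proper polyhedral policy. Then there is a finite set $\Theta\subset(0,1)$ of *thresholds* such that $\mu$ is constant on each component of $(0,1)\setminus\Theta$. On $(0,1)$ we use Hilbert's projective metric

$$d(x,y)=\left|\log\frac{x}{1-x}-\log\frac{y}{1-y}\right|.$$

We need two elementary facts.

(F1) Wherever it is defined, $f(\cdot,u,z)$ is strictly increasing, constant or strictly decreasing according to the sign of $\det M_{u,z}$. If $M_{u,z}$ is nonsingular, this map takes $(0,1)$ into itself and does not increase $d$. Indeed, it acts on the odds $o$ as $(\alpha o+\beta)/(\gamma o+\delta)$ with nonnegative coefficients. In logarithmic coordinates its derivative is

$$\frac{\alpha o}{\alpha o+\beta}-\frac{\gamma o}{\gamma o+\delta}\in[-1,1].$$

(F2) If $d(x,y)\le\eta$, then $y\ge e^{-\eta}x$ and $1-y\ge e^{-\eta}(1-x)$. Hence, for given controls, any sequence of observations is at least $e^{-\eta}$ times as likely from $y$ as from $x$.

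To take limits across thresholds, we introduce *signed states* $\xi=(x,s)$, where $s\in\{-1,0,1\}$ and the pairs $(0,-1)$ and $(1,1)$ are excluded. We call $x$ the *base point*. Let $\mu(x,0)=\mu(x)$, and let $\mu(x,-1)$ and $\mu(x,1)$ be the left and right limits of $\mu$ at $x$. From $\xi$, the *signed chain* applies $u=\mu(\xi)$ and moves to

$$\big(f(x,u,z),\ s\cdot\operatorname{sgn}\det M_{u,z}\big)$$

with probability $\bar p_z(x,u)$. It terminates with the remaining probability. Started from $(x,0)$, it is the original process.

Let $F_m(\xi)$ be the probability that the signed chain survives $m$ stages. Call $\xi$ *immortal* if $F_m(\xi)=1$ for all $m$. Because $\mu$ is proper, no state $(x,0)$ is immortal.

**Lemma 3** *The following are true.*

1. *If $y_j\to x$ and $\operatorname{sgn}(y_j-x)=s\ne0$ for all $j$, then $F_m(y_j,s_j)\to F_m(x,s)$ for every $m$ and any signs $s_j$.*
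2. *Every transition of positive probability from an immortal state uses a nonsingular matrix and leads to an immortal state.*

**Proof.** We prove part 1 by induction on $m$, the case $m=0$ being trivial. For large $j$ we have $\mu(y_j,s_j)=\mu(x,s)=u$. Expand $F_{m+1}$ as a sum over the first observation $z$. If $\bar p_z(x,u)=0$, the corresponding term tends to zero. Otherwise, if $M_{u,z}$ is singular, the successor is eventually $(f(x,u,z),0)$. If it is nonsingular, the base point of the successor approaches $f(x,u,z)$ from the side $s\cdot\operatorname{sgn}\det M_{u,z}$, and the induction hypothesis applies.

For part 2, a successor that is not immortal would give a positive probability of termination. A singular matrix would produce a successor with sign zero, which is not immortal. **Q.E.D.**

**Lemma 4** *If $\sup_xE_x\tau=\infty$ under $\mu$, then some immortal state has its base point in $(0,1)$.*

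**Proof.** If $\sup_xF_m(x,0)<1$ for some $m$, the Markov property bounds $E_x\tau$ uniformly. So there are points $y_m$ with $F_m(y_m,0)>1-1/m$. No subsequence is constant, since $\mu$ is proper. Hence some subsequence is strictly monotone. As $F_m$ is nonincreasing in $m$, Lemma 3 shows that its one-sided limit $\xi$ is immortal.

We are done unless $\xi$ and all states reachable from it have base points in $\{0,1\}$. Suppose this is so. By symmetry, take $\xi=(0,1)$, so that the hidden state is initially 1. Let $M_t$ be the product of the first $t$ matrices used by the signed chain, and put

$$L_t=\frac{(M_te)_2}{(M_te)_1}.$$

The denominator is the probability of the history, and the numerator does not increase when summed over the next observation. Thus $L_t$ is a nonnegative supermartingale with $L_0=1$. With probability at least $1/2$, it never exceeds 2.

Apply the controls and observations of such a history to a small prior $y>0$. By Lemma 3 and (F1), the resulting information states lie in $(0,1)$. By Bayes' rule, they are within Euclidean distance $2y/(1-y)$ of the base points of the signed chain. For small $y$, the policy $\mu$ therefore selects the same controls at these information states. Each such finite history is at least $1-y$ times as likely from $y$ as from $\xi$. Hence $P_y(\tau=\infty)\ge(1-y)/2$, which contradicts properness. **Q.E.D.**

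**Proposition 1** *Let $n=2$, and let $\mu$ be a polyhedral policy with finite cost. Then $J_\mu$ is bounded. Consequently, along every policy iteration sequence from $\mu$, the costs converge to $J^*$ uniformly at a geometric rate.*

**Proof.** Suppose that $J_\mu$ is unbounded. The idea is that an immortal trajectory must keep hitting thresholds exactly, and that a near miss of probability $q$ delays the next hit by about $1/q$ stages. This turns out to be incompatible with a finite mean return time.

For $x\in(0,1)$, let $h(x)$ be the expected time until the original process is in $\Theta$ or has terminated. Then $h(x)\le E_x\tau<\infty$. If $(x,s)$ is immortal, the base points of the signed chain remain in $(0,1)$, and the chain agrees with the original process until it reaches $\Theta$. It therefore reaches $\Theta$ in expected time $h(x)$.

By Lemma 4, it follows that the finite set $\Xi$ of immortal states with base point in $\Theta$ is nonempty. Start the signed chain $(x^t,s^t)$ at $\xi\in\Xi$, and let

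$$\sigma=\min\{t\ge1: x^t\in\Theta\}.$$

Since $\xi$ has finitely many successors, $E_\xi\sigma<\infty$. The state at time $\sigma$ is again in $\Xi$, so the trajectory splits into excursions between visits to $\Xi$.

Take $\eta>0$ smaller than half the distance $d$ between any two thresholds. By part 1 of Lemma 3, we may also take it small enough that

$$(y,s)\text{ immortal},\quad\theta\in\Theta,\quad0<d(y,\theta)\le\eta\quad\Longrightarrow\quad(\theta,\operatorname{sgn}(y-\theta))\in\Xi.\tag{2}$$

Call $t$ a *near miss* if $0<d(x^t,\Theta)\le\eta$. Let $A_\eta$ be the event that a near miss occurs before $\sigma$, and put $q(\eta)=\max_{\xi\in\Xi}P_\xi(A_\eta)$. A finite excursion has no near miss once $\eta$ is small enough. Dominated convergence therefore gives

$$\max_{\xi\in\Xi}E_\xi[\sigma\,1_{A_\eta}]\to0\qquad\text{as }\eta\to0.\tag{3}$$

We claim that if $\xi=(\theta,s)\in\Xi$, and $y$ lies on side $s$ of $\theta$ with $0<d(y,\theta)\le\eta$, then

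$$h(y)\ge e^{-\eta}/q(\eta),\tag{4}$$

where $1/0=\infty$. Let $\zeta$ be the time of the first near miss of the signed chain from $\xi$. Consider a history of length $t$ on which $\zeta>t$. Apply its controls and observations to $y$, obtaining $y^0,\dots,y^t$.

By (F1), each $y^j$ lies on side $s^j$ of $x^j$, with $0<d(y^j,x^j)\le\eta$. Each $x^j$ is either a threshold or farther than $\eta$ from all thresholds. In both cases $y^j\notin\Theta$ and $\mu(y^j)=\mu(x^j,s^j)$. So this is also a history of the original process from $y$, and along it the process has neither terminated nor visited $\Theta$. By (F2),

$$h(y)\ge e^{-\eta}\sum_{t\ge0}P_\xi(\zeta>t)=e^{-\eta}E_\xi\zeta.$$

Given the past, each excursion contains a near miss with probability at most $q(\eta)$. A near miss in the $j$-th excursion occurs no earlier than time $j$. Thus $E_\xi\zeta\ge1/q(\eta)$, which proves (4).

Since $h$ is finite, (4) shows that $q(\eta)>0$. Choose $\xi\in\Xi$ attaining $q(\eta)$. On $A_\eta$, the state at the first near miss is immortal, so (2) and (4) apply to its base point. By the strong Markov property,

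$$E_\xi[\sigma\,1_{A_\eta}]\ge q(\eta)\cdot\frac{e^{-\eta}}{q(\eta)}=e^{-\eta}.$$

This contradicts (3). Hence $J_\mu$ is bounded, and Lemma 1 gives the last assertion. **Q.E.D.**

### 3.2 A Growth Condition

We return to arbitrary $n$ and write $\kappa(x)=1/\min\{x_i:x_i>0\}$.

**Proposition 2** *Let $\varphi:[1,\infty)\to[1,\infty)$ be nondecreasing, with*

$$\liminf_{s\to\infty}\frac{\log\varphi(s)}{\log s}=0.\tag{5}$$

*If $J_{\mu_0}(x)\le C\varphi(\kappa(x))$ for some $C$ and all $x$, then $J_{\mu_k}\to J^*$ pointwise along every policy iteration sequence from $\mu_0$.*

**Proof.** Let $p\in(0,1)$ be a lower bound on the positive entries of all the matrices $M_{u,z}$. Then $\kappa(f(x,u,z))\le\kappa(x)/p$. By Lemma 1,

$$0\le J_{\mu_k}(x)-J^*(x)\le CH\lambda^k\varphi(\kappa(x)p^{-k}).$$

Choose $s_j\to\infty$ with $\log\varphi(s_j)=o(\log s_j)$. Let $k_j$ be the largest integer with $\kappa(x)p^{-k_j}\le s_j$. Then $k_j\sim\log s_j/\log(1/p)$, so the right side tends to zero along $k_j$. Since $J_{\mu_k}(x)$ is nonincreasing in $k$, the whole sequence converges. **Q.E.D.**

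### 3.3 Discussion

The proof of Proposition 1 uses the fact that, on an interval, a small perturbation is described by its side and its size. The side determines the controls, and the size cannot grow. With three states a perturbation also has a direction. The direction can change arbitrarily slowly while the size contracts, and so it can serve as a clock. The next section is built on this observation.

## 4 Examples in which Policy Iteration Fails

All problems in this section are blind and have unit costs, so $J_\mu(x)=E_x\tau$. Each has a control $W$ ("wait") that never terminates.

### 4.1 A Three-State Model

Let $S=\{1,2,3\}$ and $U=\{W,G\}$, and put

$$Q_W=\frac1{12}\begin{pmatrix}5&5&2\\3&6&3\\4&1&7\end{pmatrix},\qquad Q_G=\frac1{24}\begin{pmatrix}13&1&10\\5&14&5\\6&9&9\end{pmatrix}.$$

Under $W$ the state moves according to $Q_W$. Under $G$ ("go") the process terminates with probability $1/2$, and otherwise the state moves according to $Q_G$. It is optimal always to use $G$, and $J^*\equiv2$.

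Write $a=x_1-x_2$ and $b=x_1-x_3$. Subtracting columns of the matrices shows that the controls act on these coordinates by

$$W:(a,b)\mapsto\tfrac14(a-b,\ b),\qquad G:(a,b)\mapsto\tfrac18(3a+b,\ b).\tag{6}$$

The sign of $b$ never changes. When $b>0$, the ratio $r=a/b$ becomes $r-1$ under $W$ and $3r+1$ under $G$. Consider the policy that waits exactly when state 1 is the unique most likely state:

$$\mu(x)=\begin{cases}W&\text{if }a>0\text{ and }b>0,\\ G&\text{otherwise.}\end{cases}\tag{7}$$

Its cost is expressed through the Cantor function. Let $V(y)=0$ for $y\le0$, let $V$ be the Cantor function on $[0,1]$, and let $V(y)=1+V(y-2)$ for $y>1$. Then $V$ is nondecreasing, and it equals $m$ on $[2m-1,2m]$ for each integer $m\ge0$.

**Lemma 5** *For all real $y$,*

$$V(y)=\min\{1+V(y-2),\ \tfrac12V(3y)\}.$$

*The first term attains the minimum for $y>1$. The second attains it for $y\le1$, and does not attain it for $y\ge2$.*

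**Proof.** Put $\Delta(y)=V(3y)-2V(y)$. Clearly $\Delta(y)=0$ for $y\le0$. On the three thirds of $[0,1]$, the self-similarity of the Cantor function says that $2V(y)$ equals $V(3y)$, $1$ and $1+V(3y-2)$, respectively. In each case this is $V(3y)$. So for $y\le1$ we have $\Delta(y)=0$, and also $V(y)\le1=1+V(y-2)$.

For $1\le y\le2$ we have $V(y)=1$ and $V(3y)\ge V(3)=2$, so $\Delta(y)\ge0$. Finally, $\Delta(y+2)=\Delta(y)+1$ for $y\ge0$. Hence $\Delta(y)\ge1$ for $y\ge2$. **Q.E.D.**

**Proposition 3** *The policy (7) is proper and has finite cost*

$$J_\mu(x)=\begin{cases}2+V(2r+1)&\text{if }b>0,\\2&\text{otherwise.}\end{cases}\tag{8}$$

*This function satisfies $TJ_\mu=J_\mu$, and every policy iteration sequence from $\mu$ has $J_{\mu_k}=J_\mu$ for all $k$. Wherever state 1 is the unique most likely state,*

$$J_{\mu_k}(x)-J^*(x)\ge\frac{x_1-x_2}{x_1-x_3}.$$

**Proof.** Let $\tilde J$ be the right side of (8). If $b\le0$, the controls $W$ and $G$ give the values 3 and 2 in the minimization defining $T\tilde J$.

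If $b>0$, put $y=2r+1$. By (6), $W$ sends $y$ to $y-2$ and $G$ sends $y$ to $3y$. The two controls therefore give

$$2+[1+V(y-2)]\qquad\text{and}\qquad2+\tfrac12V(3y).$$

By Lemma 5, $T\tilde J=T_\mu\tilde J=\tilde J$.

Now let $\nu$ be any policy with $T_\nu\tilde J=T\tilde J$. By Lemma 5, $\nu$ waits whenever $b>0$ and $y\ge2$. So $y$ never exceeds the larger of 6 and its initial value, and $\tilde J$ is bounded along each trajectory of $\nu$. Lemma 2 gives $J_\nu=\tilde J$. This applies to $\mu$ and then, inductively, to every $\mu_k$. The last inequality holds because $V(2r+1)\ge\lceil r\rceil$ for $r>0$. **Q.E.D.**

Proposition 3 contradicts part 3 of [12, Proposition 2]. It also contradicts the first observation preceding that proposition, since $J_\mu$ is unbounded. The failure is visible even from a known initial state: from state 1, every iterate costs 4 and the optimum is 2. Because $T^mJ_\mu=J_\mu$ for all $m$, lookahead of any finite depth in the improvement step does not help.

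### 4.2 Sharpness of the Growth Condition

**Proposition 4** *Let $\varphi:[1,\infty)\to[1,\infty)$ be nondecreasing, and suppose that (5) fails. Then there are a four-state problem and a policy $\mu$ with $J_\mu\le C\varphi(\kappa)$ for some $C$, such that every policy iteration sequence from $\mu$ has $J_{\mu_k}=J_\mu\ne J^*$ for all $k$.*

**Proof.** There are an integer $m\ge1$ and a constant $C'$ with $s^{1/m}\le C'\varphi(s)$ for all $s\ge1$. Add to the model of Section 4.1 a state 4, which cannot be entered from the other states. The control $G$ terminates from it with probability $1/2$, and $W$ does not terminate. Conditional on survival, the chain stays in state 4 with probability $4^{-m}$ under $W$ and $8^{-m}$ under $G$. Otherwise it moves to a uniformly chosen state of $\{1,2,3\}$.

Equation (6) still holds, and both controls preserve $x_4/b^m$ when $b>0$. Hence the set

$$D=\{x: b>0,\ 0<x_4\le b^m\}$$

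and its complement are both invariant. Let $\mu$ follow (7) on $D$ and use $G$ elsewhere. The proof of Proposition 3 shows that every iterate has cost $2+V(2r+1)$ on $D$ and cost 2 off $D$. This differs from $J^*\equiv2$. On $D$,

$$J_\mu(x)\le4+\max\{r,0\}\le4+1/b\le4+x_4^{-1/m}\le5\kappa(x)^{1/m}.$$

The required bound follows. **Q.E.D.**

### 4.3 Starting from the Most-Likely-State Policy

In Section 4.1, waiting is never useful. We now show that the failure also occurs from a standard heuristic. The *most-likely-state policy* [4] applies the control that would be optimal, under perfect information, in the most probable state. We use the following criterion, which does not require computing the iterates.

**Lemma 6** *In a blind problem with unit costs, let $D_0\supseteq D_1\supseteq\cdots$ be subsets of $X$, let $r:D_0\to(0,\infty)$, and let $R\ge1$. Suppose that for all $k\ge0$ and all $x\in D_{k+1}$ with $r(x)>R$:*

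1. *$W$ does not terminate, and leads to a point $x'\in D_{k+1}$ with $r(x')=r(x)-1$.*
2. *Under every other control, the process survives with probability at least $2/3$, and then reaches a point $x'\in D_k$ with $r(x')\ge3r(x)$.*

*If $r\le J_{\mu_0}\le r+R/3$ on $D_0$, then every policy iteration sequence from $\mu_0$ satisfies $J_{\mu_k}\ge r-R$ on $D_k$ for all $k$.*

**Proof.** The claim holds for $k=0$. Assume it for $k$, and let $x\in D_{k+1}$ with $r=r(x)>R$. In the minimization defining $TJ_{\mu_k}(x)$, the control $W$ gives at most $r+R/3$, because $J_{\mu_k}\le J_{\mu_0}$. Every other control gives at least

$$1+\tfrac23(3r-R)>r+R/3.$$

Hence $\mu_{k+1}(x)=W$. From any point of $D_{k+1}$, the policy $\mu_{k+1}$ therefore waits until $r\le R$. This takes at least $r-R$ stages. **Q.E.D.**

Modify the model of Section 4.1 by keeping $W$ and taking

$$[p_{ij}(G)]=\frac1{24}\begin{pmatrix}13&1&10\\1&10&1\\2&5&5\end{pmatrix},$$

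with the missing probability assigned to termination. Now $G$ terminates with probability $1/2$ from states 2 and 3, and never from state 1.

**Proposition 5** *In the modified problem, (7) is the most-likely-state policy with ties resolved in favor of $G$, and it has finite cost. Every policy iteration sequence from it satisfies*

$$J_{\mu_k}(x)\ge\frac{x_1-x_2}{x_1-x_3}-27$$

*for all $k$, wherever state 1 is the unique most likely state. In particular, convergence to $J^*$ fails on a nonempty open subset of $X$.*

**Proof.** Under perfect information, using $W,G,G$ in states $1,2,3$ has cost vector $(179,99,103)/46$, as substitution confirms. A one-stage deviation to $G$ in state 1 costs $190/46$. A one-stage deviation to $W$ in state 2 or 3 costs at least $1+99/46$. So these controls are uniquely optimal, which proves the first assertion.

The differences between columns are the same as for $Q_G$. Hence $G$ still preserves the sign of $b$ and sends $r$ to $3r+1$. Its survival probability is $(1+x_1)/2$.

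The policy uses $G$ only where $x_1\le1/2$, so it uses $G$ at most four times in expectation. If $b\le0$, it never waits. If $b>0$, it first waits $\max\{\lceil r\rceil,0\}$ stages. Thereafter each use of $G$ leaves $r\le1$ and is followed by at most one wait. Thus the cost is finite everywhere, and $r\le J_\mu\le r+9$ on $D=\{a>0,\ b>0\}$.

On $D$ we have $x_1\ge1/3$, so the survival probability under $G$ is at least $2/3$. Lemma 6 applies with $D_k=D$ and $R=27$. The last assertion follows because $J^*$ is bounded. **Q.E.D.**

### 4.4 Undecidability of Convergence

We use Paterson's theorem [14]: no algorithm decides, given finitely many $3\times3$ integer matrices, whether some product of them, with repetitions allowed, is zero.

**Proposition 6** *From $3\times3$ integer matrices $A_1,\dots,A_N$ one can compute a six-state problem with rational data and $J^*\equiv3$, and a rational polyhedral policy $\mu$ with finite cost, such that the following hold for every policy iteration sequence from $\mu$.*

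1. *If the shortest zero product has length $\ell$, then $J_{\mu_\ell}=J^*$, while $J_{\mu_k}$ is unbounded for each $k<\ell$.*
2. *If no product is zero, then $\inf_kJ_{\mu_k}\ge J^*+1$ on a subset of $X$ of positive volume.*

*Consequently, pointwise convergence is undecidable. Among the convergent instances, no computable function of the data bounds the number of iterations needed to reach $J^*$.*

**Proof.** Use the coordinates $(a,b,v)\in\mathbb R^5$, where $a$ and $b$ are as before and $v=(x_1-x_4,\ x_1-x_5,\ x_1-x_6)^{\mathsf T}$.

Given a rational $5\times5$ matrix $B$ and a rational $\varepsilon>0$, form a $6\times6$ matrix as follows. Its $i$-th row is the unique vector of sum one whose coordinates are $\varepsilon B$ times the coordinates of the $i$-th unit vector. As $\varepsilon\to0$, every row tends to the uniform distribution. So, for a computable choice of $\varepsilon$, this is a stochastic matrix that acts on the coordinates as $\varepsilon B$.

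In this way we obtain controls $W,G_1,\dots,G_N$ which, conditional on survival, act by

$$W:(a,b,v)\mapsto\varepsilon(a-b,\ b,\ v),\qquad G_j:(a,b,v)\mapsto\varepsilon(3a+b,\ b,\ A_jv).$$

Let each $G_j$ terminate with probability $1/3$ from every state, so that $J^*\equiv3$. Let $\mu$ use $W$ when $a>0$, $b>0$ and $v\ne0$, and let it use $G_1$ otherwise.

If $b\le0$ or $v=0$, the policy never waits and $J_\mu=3$. Otherwise, as in the previous proof, there are $\max\{\lceil r\rceil,0\}$ initial waits and at most one wait after each use of $G_1$. So $\mu$ has finite cost, and $r\le J_\mu\le r+7$ wherever $\mu$ waits.

Let $D_k$ consist of the information states with $a>0$ and $b>0$ for which no product of length $k$ annihilates $v$. For $k=0$ this means $v\ne0$. Lemma 6 with $R=27$ gives $J_{\mu_k}\ge r-27$ on $D_k$.

The coordinates range over a neighborhood of the origin. If no product of length $k$ is zero, then $D_k$ excludes only finitely many proper subspaces of values of $v$, so $J_{\mu_k}$ is unbounded. If no product at all is zero, then $\bigcap_kD_k$ excludes only countably many such subspaces. Its points with $r>31$ form a set of positive volume, which proves part 2.

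Finally, suppose that a product of length $\ell$ is zero. The corresponding $\ell$ controls lead from every information state to one with $v=0$. Hence

$$T^\ell J_\mu\le\sum_{t<\ell}(2/3)^t+3(2/3)^\ell=3,$$

and (1) gives $J_{\mu_\ell}=J^*$. Either a test for convergence or a computable bound on $\ell$ would decide whether a zero product exists. **Q.E.D.**

### 4.5 Two States and Infinitely Many Thresholds

Our last example shows that Proposition 1 needs the policy to be polyhedral. Without that restriction, monotonicity is the only general constraint on the errors at a given prior.

Identify $x$ with $x_2\in[0,1]$, and let $U=\{W,G\}$. The control $G$ terminates with probability $1/2$ from each state. Conditional on survival, the transition matrices are

$$Q_W=\begin{pmatrix}1&0\\2/3&1/3\end{pmatrix},\qquad Q_G=\begin{pmatrix}1/3&2/3\\0&1\end{pmatrix}.$$

Thus $W$ sends $x$ to $x/3$, the control $G$ sends $x$ to $(x+2)/3$, and $J^*\equiv2$.

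**Proposition 7** *For every sequence $\varepsilon_0\ge\varepsilon_1\ge\cdots\ge0$, this problem has a Borel policy $\mu_0$ with finite cost whose policy iteration sequence is unique and satisfies*

$$J_{\mu_k}(x)-J^*(x)=\varepsilon_k\qquad\text{for all }k\ge0\text{ and }x\in(1/3,2/3).$$

**Proof.** The Cantor set is invariant under both controls. We use $G$ there, which gives cost 2 and remains the unique minimizer at every iteration.

The gaps of the Cantor set correspond bijectively to finite words $w$ in $W$ and $G$. The empty word corresponds to $(1/3,2/3)$, and the control $u$ maps gap $w$ onto gap $wu$. Our policies are constant on gaps. If a policy has cost $2+E(w)$ on gap $w$, then the improvement step at $w$ compares

$$1+E(wW)\qquad\text{with}\qquad\tfrac12E(wG).\tag{9}$$

We first show how to *freeze* a word at any value $v\ge0$. Give it the label $v$, and treat it and its extensions recursively as follows.

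- At a word $w$ with label $l\ge1$, use $W$. Label $wW$ with $l-1$ and $wG$ with $2l+1$.
- At a word $w$ with label $l<1$, use $G$. Label $wG$ with $2l$ and $wW$ with $0$.

Along a trajectory of this policy, the labels never exceed the larger of 2 and the initial label. By Lemma 2, $E$ equals the label. The prescribed control is then the unique minimizer in (9). Since the set of extensions is closed under both controls, policy iteration never changes the policy on it.

For each $m\ge0$, freeze $G^mW$ at the value $2^mc_m-1$, where $c_m\ge2^{-m}$ is chosen below. Only the controls at the words $G^m$, which we call positions, remain to be specified. Put $Y_k(m)=2^{-m}E(G^m)$ under $\mu_k$. Then $Y_k(m)=c_{m'}$, where $m'$ is the first position at or after $m$ at which $\mu_k$ waits. If there is no such position, $Y_k(m)=0$. By (9), $\mu_{k+1}$ waits at $m$ if $c_m<Y_k(m+1)$, and uses $G$ if $c_m>Y_k(m+1)$.

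For each distinct positive value $v$ of the sequence $(\varepsilon_k)$, form a *block* of

$$\ell(v)=1+\sup\{k:\varepsilon_k=v\}$$

strictly increasing numbers, starting at $v$ and staying below $\varepsilon_0+1$. Concatenate the blocks in decreasing order of $v$; only a last block can be infinite. Assign the entries, in order, as the values $c_m$ at increasing positions $m$, taken large enough that $c_m\ge2^{-m}$. Let $\mu_0$ wait at these positions. At all other positions, put $c_m=\varepsilon_0+2$ and let $\mu_0$ use $G$. This policy is Borel and has finite cost.

We claim that, among the positions, $\mu_k$ waits exactly at the first $\max\{\ell(v)-k,0\}$ entries of each block. Assume this for $k$. Positions outside the blocks continue to use $G$, since $Y_k<\varepsilon_0+2$. An entry whose successor in its block is still waiting continues to wait, since that successor is larger. At any other entry, $Y_k(m+1)$ is either zero or the first value of a later block. It is then strictly smaller than $c_m$, so $G$ is chosen. This proves the claim, and all minimizers are unique.

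If $\varepsilon_k>0$, the first block with $\ell(v)>k$ is the one with $v=\varepsilon_k$. If $\varepsilon_k=0$, there is no such block. In both cases $Y_k(0)=\varepsilon_k$. **Q.E.D.**

## 5 Conclusions

Properness of the initial policy does not ensure convergence of policy iteration in partially observed stochastic shortest path problems, even when stage costs are positive and the initial cost is finite from every prior. Within that class, we have established the following.

(i) For polyhedral initial policies, the smallest number of states at which the algorithm can fail is exactly three.

(ii) For general initial policies, two states permit every nonincreasing sequence of errors on an interval of priors.

(iii) Condition (5) characterizes the bounds of the form $C\varphi(\kappa(x))$ that guarantee convergence in all problems.

(iv) No algorithm decides convergence for rational polyhedral policies with six states.

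Our examples do not contradict the statements of [12] about bounded solutions of Bellman's equation or about value iteration from bounded functions. For positive costs, the statement about policy iteration is restored, with uniform geometric convergence, by requiring the initial policy to have bounded cost.

Two questions remain open. The polyhedral examples rely on exact relations among the transition probabilities, and we do not know whether failure can persist under all small perturbations of the data. We also do not know whether properness alone can replace finite cost in Proposition 1.
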